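# Nonlinear effects models: identifying signaling networks with feedback from low-order interactions in one phenotype

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Linear effects models recover a hidden pathway from the effects of combinatorial perturbations on a phenotype. They assume all-or-none propagation, which excludes inhibition and redundancy, hides the distinction between direct and indirect edges, and collapses feedback loops. Quantitative network models can express these features, but are usually fitted to measurements of the pathway components themselves.

**Results:** We study steady-state networks in which every gene has an unknown smooth response curve and can be given a known, graded dose that adds to its input. Only one unknown linear combination of the activities is observed. We assume that every gene has nonzero total effect and nonzero curvature at baseline, and that the interaction coefficients (derivatives of the phenotype with respect to the doses) are known exactly. For *every* graph and *all* signed weights meeting these assumptions, interactions up to order three determine the network, unless the third derivatives of the curves lie in a null set. Interactions up to order five determine it under one explicit inequality per curve, which logistic and Michaelis–Menten curves satisfy. Both orders are optimal and independent of network size. For almost all curves, the network can be computed from order four in polynomially many exact algebraic operations, also when it has feedback.

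**Supplementary information:** All proofs are in the Supplementary Material, which follows the references.

## 1 Introduction

The components of a signaling pathway are often easier to perturb than to observe. One can lower the dosage of a kinase and record growth or the expression of a reporter, while the activities of the kinase and its substrates remain unknown. Combining perturbations then yields genetic interactions, that is, departures of the joint effect from the sum of the separate effects. We ask how much of the hidden network these interactions determine, and up to which order they must be measured.

Nested effects models infer a hidden hierarchy from subset relations among many reporters (Markowetz *et al.*, 2005; Tresch and Markowetz, 2008), and have been extended by logical gates (Pirkl *et al.*, 2017). In the linear effects model (LEM) of Szczurek and Beerenwinkel (2016), every pathway gene contributes additively to the readout. They proved that, with positive contributions, single and double perturbations identify the model from just one readout. Tiuryn and Szczurek (2019) proved that triples suffice when the contributions have either sign. In both theorems, perturbing a gene switches all of its descendants. The object identified is therefore a reachability relation, with no edge signs, edge strengths or structure inside feedback loops.

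Methods that recover such quantitative information use richer observations. Modular response analysis relies on measured responses of the network nodes (Kholodenko *et al.*, 2002; Gross and Blüthgen, 2020). So does the fitting of the sigmoidal network models of Nelander *et al.* (2008) and Yuan *et al.* (2021). Uniqueness theorems for neural networks use a prescribed activation function and the entire input–output map (Albertini and Sontag, 1993; Fefferman, 1994; Vlačić and Bölcskei, 2021). Work on nonlinear network identification asks which nodes of a given graph must be measured to recover its edge functions from dynamic data (Anantharaman *et al.*, 2026). Closest in technique, Fiedler *et al.* (2023) use Hessians to approximate products of weights in generic feedforward networks.

Here, we keep the single additive readout of the LEM and replace its propagation rule by the equations of Nelander *et al.*, with a separate unknown response curve for each gene. Our main observation is that the Legendre transform of the phenotype is a sum with one term per gene, whatever the depth of the network or its feedback. Each term displays the outgoing weights of its gene.

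We prove that this decomposition is determined by derivatives of bounded order, provided that all genes have nonzero total effects and curvatures. Order three suffices for almost all curves, and order five suffices for all curves obeying an explicit inequality. The weights need not be generic or sparse, and the competing explanations may have any graph on the same genes and any smooth curves. We also give two reconstruction algorithms for exact data.

## 2 Nonlinear effects models

A *nonlinear effects model* (NLEM) on the genes $G=\{1,\dots,n\}$ consists of a real matrix $W$ with zero diagonal, contributions $\beta\in\mathbb R^n$, and smooth response curves $\sigma_g$ defined near $0$. The entry $W_{gh}$ is the weight of the edge $h\to g$. An experiment applies known doses $a\in\mathbb R^n$. The hidden inputs $z$, hidden activities $x$ and mean phenotype $Y$ satisfy

$$
z=a+Wx,\qquad x_g=\sigma_g(z_g),\qquad Y(a)=\sum_g\beta_gx_g. \tag{1}
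$$

We fix the origin and unit of each hidden activity by requiring $\sigma_g(0)=0$ and $\sigma_g'(0)=1$. We also require $I-W$ to be invertible, so that the baseline steady state continues uniquely and smoothly to small doses.

Negative weights represent inhibition, and the shape of a curve decides whether its inputs act redundantly or cooperatively. Contributions may be negative or zero. An acyclic LEM has the form (1) with $W$ its adjacency matrix, $\sigma_g(z)=\min(z,1)$ and $a\in\{0,1\}^n$. Our results concern smooth curves and graded doses, and do not include that all-or-none case.

The *interactions of order $j$* are the partial derivatives of $Y$ of order $j$ at $a=0$, with repeated indices allowed. Each is a limit of finite differences of experiments on at most $j$ genes. Write $\tau=\nabla Y(0)$ for the total effects and $H=\nabla^2Y(0)$ for the pairwise interaction matrix.

**FACT 1.** *In every NLEM,*

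$$
\tau=(I-W^T)^{-1}\beta,\qquad H=(I-W^T)^{-1}\operatorname{diag}\big(\tau_g\sigma_g''(0)\big)(I-W)^{-1}.
$$

We call the model *regular* if $\tau_g\neq0$ and $\sigma_g''(0)\ne0$ for all $g$. By Fact 1, this holds exactly when $H$ is invertible. Regularity can thus be checked from the data, and any model with the same $H$ is also regular.

### 2.1 The transformed phenotype

In a regular model, $a\mapsto p=\nabla Y(a)$ is invertible near $0$. Define the Legendre transform $\Psi(p)=p\cdot a-Y(a)$. We add a coordinate $p_0$ and extend $\Psi$ to be homogeneous of degree one near $P=(1,\tau)\in\mathbb R^{n+1}$. The interactions up to order $j$ determine the derivatives of $\Psi$ at $P$ up to order $j$, by inversion of a Taylor series.

For each gene define the linear forms

$$
q_g=\frac{p_g}{\tau_g},\qquad \ell_g=\frac{\beta_gp_0+\sum_hW_{hg}p_h}{\tau_g},\qquad v_g=q_g-\ell_g, \tag{2}
$$

and the plane $E_g=\operatorname{span}(q_g,v_g)$. Then $q_g(P)=\ell_g(P)=1$ and $v_g(P)=0$. The forms $q_g$ are known from the data. The forms $v_g$ are linearly independent and encode $W$ and $\beta$. It is enough to know $v_g$ up to a scalar, since its coefficient of $p_g$ is $1/\tau_g$.

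**FACT 2.** *In a regular NLEM,*

$$
\Psi=\sum_g\Psi_g,\qquad \Psi_g=\ell_g\,F_g(v_g/\ell_g). \tag{3}
$$

*Here $F_g(0)=F_g'(0)=0$ and $F_g''(t)=\tau_g/r_g(1+t)$, where $r_g$ expresses the curvature of $\sigma_g$ as a function of its slope: $r_g(\sigma_g'(z))=\sigma_g''(z)$.*

**FACT 3.** *In a regular NLEM with $W$ and $\beta$ known, the interactions up to order $j$ determine the derivatives of all curves at $0$ up to order $j$. The function $Y$ near $0$ determines the curves near $0$.*

### 2.2 Model identifiability

We say that an NLEM is *identified at order $j$* if every NLEM on $G$ with the same interactions up to order $j$ has the same $W$ and $\beta$.

**LEMMA 1.** *No regular NLEM with $n\ge2$ is identified at order two. If $H$ is definite, then for every ordering of the genes there is an acyclic NLEM with that topological order and the same $\tau$ and $H$.*

**THEOREM 1.** *Fix any $W$, $\beta$ and $\sigma_1''(0),\dots,\sigma_n''(0)$ that give a regular model. There is a nonzero polynomial $\Delta$ such that the model is identified at order three whenever $\Delta(\sigma_1'''(0),\dots,\sigma_n'''(0))\ne0$.*

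The exceptional set in Theorem 1 depends on the unknown network. Two further orders allow us to replace it by a condition on each curve separately. Regard $\sigma_g''/\sigma_g'$ as a function of the slope $s=\sigma_g'$, and put

$$
\kappa_g=\frac{d^3}{ds^3}\,\frac{r_g(s)}{s}\bigg|_{s=1}. \tag{4}
$$

**LEMMA 2.** *There is a regular NLEM with $\kappa_g\ne0$ for all $g$ that is not identified at order four.*

**THEOREM 2.** *Every regular NLEM with $\kappa_g\ne0$ for all $g$ is identified at order five.*

If the phenotype is known on a whole neighborhood of the baseline, regularity can be dropped. Call a curve *exceptional* if, for some constants $A_0,A_1,A_2$,

$$
\sigma''=\sigma'\,\big(A_0+A_1\sigma'+A_2\sigma'^2\big). \tag{5}
$$

**THEOREM 3.** *Suppose that all curves of an NLEM are real analytic and none is exceptional. Suppose that every gene has a directed path, possibly of length zero, to a gene with nonzero contribution. Then every NLEM on $G$ with the same function $Y$ near $0$ has the same $W$ and $\beta$, and has the same curves and hidden activities near $0$.*

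### 2.3 Learning the pathway structure

Write $D^j\Psi$ for the $j$th derivative at $P$, regarded as a symmetric multilinear form. Let $M$ and $T$ be the restrictions of $D^2\Psi$ and $D^3\Psi$ to directions with $p_0=0$, so that $M=H^{-1}$. We allow complex directions $y\in\mathbb C^n$. For each gene $g$, consider the conditions

$$
M(y,y)=1,\qquad T(y,y,\cdot)+q_g\in\mathbb C\,M(y,\cdot), \tag{6}
$$

$$
D^4\Psi(y,y,y,\cdot)+2T(y,y,y)\,q_g\in\mathbb C\,M(y,\cdot), \tag{7}
$$

in which all linear forms are restricted to $\mathbb C^n$. These conditions involve only the data, and they have a solution with $M(y,\cdot)$ proportional to $v_g$. They have $n$ unknowns, but linear algebra confines the solution for at least one gene to a space of dimension at most six. We find that gene's term in (3), subtract it and repeat.

**THEOREM 4.** *There is an algorithm with the following property. For every $W$ and $\beta$ with all total effects nonzero, and for Lebesgue-almost all values of $(\sigma_g''(0),\sigma_g'''(0),\sigma_g''''(0))_{g\in G}$, it computes $W$ and $\beta$ from the exact interactions up to order four. It uses polynomially many arithmetic operations and solutions of polynomial systems whose size is bounded by an absolute constant.*

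Acyclic networks need much less data. Choose a dose direction $d$, and let $\dot H$ be the derivative of $\nabla^2Y(td)$ at $t=0$. This is the change of the pairwise interaction map under one weak background perturbation.

**THEOREM 5.** *Fix an acyclic $W$, contributions $\beta$ and second derivatives that give a regular model. Fix $d$ such that $(I-W)^{-1}d$ has no zero entry. For almost all values of the third derivatives, $W$ and $\beta$ can be computed from $d$ and the $O(n^2)$ exact entries of $\tau$, $H$ and $\dot H$ in $O(n^3)$ arithmetic operations. The order of the genes need not be known.*

The condition on $d$ says that the background reaches every gene. If one receptor has a nonzero first-order influence on all genes, it can serve as the background, and no experiment targets more than three genes. The amount of data is within a constant factor of the number of weights in a complete acyclic graph.

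## 3 Applicability to common response curves

**Logistic curves.** Let $\sigma$ be a shifted and normalized logistic function with steepness $b$ and maximal slope $s_{\max}$. This includes $\tanh$ and Hill functions of a logarithmic input. Then

$$
\sigma''/\sigma'=\pm b\sqrt{1-s/s_{\max}}.
$$

The third derivative in $s$ is nonzero for $s<s_{\max}$. Hence $\kappa\neq0$ at every baseline other than the inflection point.

**Michaelis–Menten curves.** For $\sigma(z)=z/(1+bz)$ with $b\ne0$, we have $\sigma''/\sigma'=-2b\sqrt s$, and again $\kappa\ne0$.

Thus *every regular network built from logistic and Michaelis–Menten curves is identified at order five*, even by an observer who does not know the form of the curves.

For a logistic curve, $\sigma'''(0)=(3\sigma''(0)^2-b^2)/2$ ranges over an interval when $\sigma''(0)$ is fixed. Theorems 1 and 5 therefore apply to almost all steepnesses and operating points. Theorem 4 varies three derivatives per curve and makes no assertion about such a two-parameter family.

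**Other sigmoids.** Equation (5) is an autonomous differential equation for $\sigma'$. If $\sigma''$ vanishes at one point, uniqueness of solutions forces $\sigma'$ to be constant. So no nonaffine analytic curve with an inflection point is exceptional, and Theorem 3 covers all analytic sigmoids.

## 4 Application to the direction of signal flow

In their analysis of the yeast kinases Pbs2 and Hog1, Szczurek and Beerenwinkel (2016) attributed almost all effects to the downstream kinase. The limiting case is a cascade $1\to2$ with $\beta_1=0$, which their positivity assumption excludes. As an NLEM it has $\tau=(W_{21}\beta_2,\beta_2)$. It is regular whenever $W_{21}$, $\beta_2$ and both curvatures are nonzero. With the curves of Theorem 2, the direction, sign and strength of the edge are then determined.

Some condition on the curves is necessary. Take a single edge of weight $W_{21}=-1/2$, contributions $\beta=(1/2,1/3)$, and

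$$
\sigma_1(z)=2\log\frac{1+e^z}{2},\qquad \sigma_2(z)=3\log\frac{2+e^z}{3}.
$$

This model is regular, both curves satisfy (5), and substitution in (1) gives

$$
Y(a)=\log\frac{1+e^{a_1}+e^{a_2}}{3}.
$$

The phenotype is symmetric in the two doses. Exchanging the genes therefore reverses the edge without changing the outcome of any experiment.

## 5 Conclusion

For regular networks of the form (1), one additive phenotype determines the direct edges, their signs and strengths, and the structure within feedback loops, under mild conditions on the response curves alone. The required order of interaction is three for almost all curves and five under the condition $\kappa_g\neq0$. Neither number can be lowered.

The results assume that every node can be perturbed and that doses enter additively on a known scale. An unknown nonlinear dose calibration and additional unperturbed nonlinear nodes are not covered. The theorems also concern exact derivatives. Estimating high derivatives amplifies noise, and we give no bound on the number of replicates required. It remains open whether networks with feedback can be reconstructed in polynomial time from order three.

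## References

Albertini,F. and Sontag,E.D. (1993) For neural networks, function determines form. *Neural Netw.*, **6**, 975–990.

Anantharaman,R. *et al.* (2026) Identification of nonlinear acyclic networks in continuous time from nonzero initial conditions and full excitations. arXiv:2603.03943.

Chern,S.S. and Griffiths,P. (1978) Abel's theorem and webs. *Jahresber. Dtsch. Math.-Ver.*, **80**, 13–110.

Eisenbud,D. and Popescu,S. (2000) The projective geometry of the Gale transform. *J. Algebra*, **230**, 127–173.

Fefferman,C. (1994) Reconstructing a neural net from its output. *Rev. Mat. Iberoam.*, **10**, 507–555.

Fiedler,C. *et al.* (2023) Stable recovery of entangled weights: towards robust identification of deep neural networks from minimal samples. *Appl. Comput. Harmon. Anal.*, **62**, 123–172.

Gross,T. and Blüthgen,N. (2020) Identifiability and experimental design in perturbation studies. *Bioinformatics*, **36**, i482–i489.

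Kholodenko,B.N. *et al.* (2002) Untangling the wires: a strategy to trace functional interactions in signaling and gene networks. *Proc. Natl. Acad. Sci. USA*, **99**, 12841–12846.

LeCun,Y. (1988) A theoretical framework for back-propagation. In *Proc. 1988 Connectionist Models Summer School*, 21–28.

Markowetz,F. *et al.* (2005) Non-transcriptional pathway features reconstructed from secondary effects of RNA interference. *Bioinformatics*, **21**, 4026–4032.

Mirandola,D. and Zémor,G. (2015) Critical pairs for the product Singleton bound. *IEEE Trans. Inf. Theory*, **61**, 4928–4937.

Nelander,S. *et al.* (2008) Models from experiments: combinatorial drug perturbations of cancer cells. *Mol. Syst. Biol.*, **4**, 216.

Pirkl,M. *et al.* (2017) Inferring modulators of genetic interactions with epistatic nested effects models. *PLoS Comput. Biol.*, **13**, e1005496.

Robeva,E. (2016) Orthogonal decomposition of symmetric tensors. *SIAM J. Matrix Anal. Appl.*, **37**, 86–102.

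Szczurek,E. and Beerenwinkel,N. (2016) Linear effects models of signaling pathways from combinatorial perturbation data. *Bioinformatics*, **32**, i297–i305.

Tiuryn,J. and Szczurek,E. (2019) Learning signaling networks from combinatorial perturbations by exploiting siRNA off-target effects. *Bioinformatics*, **35**, i605–i614.

Tresch,A. and Markowetz,F. (2008) Structure learning in nested effects models. *Stat. Appl. Genet. Mol. Biol.*, **7**, Article 9.

Vlačić,V. and Bölcskei,H. (2021) Affine symmetries and neural network identifiability. *Adv. Math.*, **376**, 107485.

Yuan,B. *et al.* (2021) CellBox: interpretable machine learning for perturbation biology with application to the design of cancer combination therapy. *Cell Syst.*, **12**, 128–140.

---

# Supplementary Material

Several ingredients have precedents. The variables $p$ are the adjoint variables of backpropagation (LeCun, 1988), and Fact 1 is a feedback version of the Hessian decomposition used by Fiedler *et al.* (2023). Section S3 perturbs the eigenvectors of an orthogonally decomposable tensor, described by Robeva (2016). Section S4 uses stabilizer algebras of codes, as in Mirandola and Zémor (2015). Its dimension count is modeled on those for webs (Chern and Griffiths, 1978) and for self-associated points and canonical curves (Eisenbud and Popescu, 2000). Everything needed from these sources is proved below.

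We use three standard facts of complex algebraic geometry:

- Projections of constructible sets are constructible, and so is the set of points with an infinite fiber.
- A constructible subset of $\mathbb C^n$ either lies in a hypersurface or contains the complement of one.
- An infinite algebraic subset of $\mathbb C^n$ is unbounded.

## S1 The transform and its derivatives

**Proof of Fact 1.** Put $S=\operatorname{diag}(\sigma_g'(z_g))$. From (1), $da=(I-WS)\,dz$ and $dY=\beta^TS\,dz$. Hence $p=\nabla Y(a)$ satisfies

$$
p_g=\sigma_g'(z_g)\lambda_g,\qquad \lambda=\beta+W^Tp. \tag{8}
$$

At baseline this gives $\lambda=\tau=\beta+W^T\tau$. Differentiating (8) there gives $(I-W^T)\,dp=\operatorname{diag}(\tau_g\sigma_g''(0))\,dz$, with $dz=(I-W)^{-1}da$. ∎

**Proof of Fact 2.** Define $f_g$ near $1$ by $f_g(\sigma_g'(z))=z\sigma_g'(z)-\sigma_g(z)$. Then $f_g(1)=f_g'(1)=0$ and $f_g''=1/r_g$. By (1) and (8),

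$$
p\cdot a-Y=\sum_g\big(p_gz_g-\lambda_g\sigma_g(z_g)\big)=\sum_g\lambda_gf_g(p_g/\lambda_g).
$$

Homogenize and set $F_g(t)=\tau_gf_g(1+t)$. ∎

For fixed $\tau_g$, the derivatives of $F_g$ and of $\sigma_g$ of orders $2,\dots,j$ at $0$ determine one another rationally. For $j\ge3$, with the lower derivatives fixed, $F_g^{(j)}(0)$ is affine in $\sigma_g^{(j)}(0)$ with nonzero slope $-\tau_g/\sigma_g''(0)^j$.

**A formula for all derivatives.** For $\xi\in\mathbb R^{n+1}$ put $\hat\xi_g(t)=v_g(\xi)-t\,\ell_g(\xi)$. Note that

$$
\hat P_g(t)=-t,\qquad \hat\xi_g(-1)=q_g(\xi). \tag{9}
$$

For $j\ge2$,

$$
D^j\Psi_g(\xi^1,\dots,\xi^j)=\frac{d^{\,j-2}}{dt^{\,j-2}}\Big[F_g''(t)\prod_{i=1}^j\hat\xi^i_g(t)\Big]_{t=0}. \tag{10}
$$

To prove this, let $K(t)$ be the expression in brackets. We claim that at a general point, with $t=v_g/\ell_g$, the derivative equals $\ell_g^{1-j}K^{(j-2)}(t)$. We have $\partial_\xi t=\hat\xi_g(t)/\ell_g$ and $\partial_\xi\ell_g=-\hat\xi_g'$, which gives the case $j=2$. One further differentiation gives

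$$
\ell_g^{-j}\big(\hat\xi_gK^{(j-1)}+(j-1)\hat\xi_g'K^{(j-2)}\big)=\ell_g^{-j}(\hat\xi_gK)^{(j-1)},
$$

which completes the induction.

**An orthonormal basis.** Put $c_g=F_g''(0)\neq0$ and $u_g=\sqrt{c_g}\,v_g$, choosing either complex square root. As polynomials on the directions with $p_0=0$, (10) gives

$$
M=\sum_gu_g^2,\qquad T=\sum_g\big(\alpha_gu_g^3-3u_g^2q_g\big),\qquad \alpha_g=\frac{F_g'''(0)+3c_g}{(\sqrt{c_g})^3}. \tag{11}
$$

We write $\langle\cdot,\cdot\rangle$ for the complex bilinear form $M$, and use it to identify linear forms on $\mathbb C^n$ with vectors. Then $u_1,\dots,u_n$ is an orthonormal basis. A linear form on $\mathbb C^{n+1}$ that vanishes at $P$ is determined by its restriction to $\mathbb C^n$.

**LEMMA S1.** *The vector $y=u_g$ satisfies (6) and (7) for the gene $g$.*

*Proof.* For $h\ne g$, the polynomial $\hat y_h(t)$ is a multiple of $t$. By (10), $\Psi_h$ contributes nothing to $D^3\Psi(y,y,\cdot)$ or $D^4\Psi(y,y,y,\cdot)$. These two forms therefore lie in the complex span of $q_g$ and $v_g$. Their coefficients of $q_g$ are their values at $P$. By (9) and (10), these are $-M(y,y)=-1$ and $-2T(y,y,y)$. ∎

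**LEMMA S2.** *If $\rho$ is a permutation of $G$ and $q_{\rho(g)}-q_g\in\mathbb Cv_g$ for all $g$, then $\rho$ is the identity.*

*Proof.* The differences sum to zero. Since the $v_g$ are independent, every difference is zero. The $q_g$ are distinct. ∎

**Proof of Fact 3.** Let $y$ be a nonzero real multiple of the vector $u_g$. On $\operatorname{span}(P,y)$ all $v_h$ with $h\ne g$ vanish, so $\Psi=\Psi_g$ there. The forms $q_g,v_g$ remain independent on this plane. Let $\pi_g$ be the projection onto it along $\ker q_g\cap\ker v_g$. Then, near $P$,

$$
\Psi_g=\Psi\circ\pi_g. \tag{12}
$$

This determines $F_g$, and hence $\sigma_g$, to the same order as $\Psi$, or on a neighborhood if $\Psi$ is known on one. ∎

The projection $\pi_g$ can be computed from $M$, $P$ and the plane $E_g$ alone, since $v_g$ spans the forms in $E_g$ that vanish at $P$.

## S2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** By Fact 1, $M=(I-W)D(I-W)^T$ with $D$ diagonal and invertible. Conversely, take any factorization $M=B\tilde DB^T$ with $\tilde D$ diagonal and all $B_{gg}=1$. It defines a model with the same $\tau$ and $H$, through

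$$
\tilde W=I-B,\qquad \tilde\beta=B^T\tau,\qquad \tilde\sigma_g''(0)=1/(\tau_g\tilde D_{gg}).
$$

For $n\ge2$ there are real nondiagonal matrices $O$ arbitrarily close to $I$ with $ODO^T=D$. Rescaling the columns of $(I-W)O$ to have unit diagonal gives such a factorization with $B\ne I-W$. If $M$ is definite, Cholesky factorization gives a triangular $B$ for every ordering. ∎

**Proof of Lemma 2.** In the example of Section 4, add $z^5$ to both curves. The interactions up to order four do not change, so they are still shared with the model that has the edge reversed. The values $r_g(1),r_g'(1),r_g''(1)$ do not change either, whereas $r_g'''(1)$ increases by $120/\sigma_g''(0)^3$. Since $\kappa_g$ was zero, it is now nonzero. ∎

## S3 Proof of Theorem 1

The data $M$, $q_g$ and $u_g$ are fixed, and each $\alpha_g$ is a nonconstant affine function of $\sigma_g'''(0)$. We let $\alpha$ range over $\mathbb C^n$ and write $y=\sum_ky_ku_k$.

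By (11), the $k$th coordinate of $T(y,y,\cdot)+q_g$ is $\alpha_ky_k^2+R^g_k(y)$. Here $R_k^g$ is a polynomial of degree at most two that does not depend on $\alpha$, and

$$
R^g_k(u_h)=\langle q_g-q_h,u_k\rangle\qquad(k\ne h). \tag{13}
$$

For $\alpha=b/\varepsilon$ with $b\in(0,\infty)^n$, condition (6) says that, for some $\mu\in\mathbb C$,

$$
\sum_ky_k^2=1,\qquad b_ky_k^2+\varepsilon R_k^g(y)=\mu y_k\quad\text{for all }k. \tag{14}
$$

**LEMMA S3.** *For fixed $b$, every sequence of solutions $(y,\mu)$ of (14) with $\varepsilon\to0$ is bounded. For $\alpha$ outside a hypersurface, (6) has finitely many solutions for each $g$.*

*Proof.* Let $\|\cdot\|$ be the Hermitian norm in these coordinates. Then $\|y\|\ge1$, and the equation for a largest coordinate gives $\mu=O(\|y\|)$.

Suppose that $\|y\|\to\infty$ along a subsequence. Divide (14) by $\|y\|^2$ and pass to a limit. We obtain $w\ne0$ and $\mu_0$ with $\sum_kw_k^2=0$ and $b_kw_k^2=\mu_0w_k$. Every nonzero $w_k$ equals $\mu_0/b_k$. Hence $\mu_0\neq0$ and $\sum_kw_k^2=\mu_0^2\sum_{w_k\ne0}b_k^{-2}\ne0$, a contradiction.

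The set of $\alpha$ for which some solution set is infinite is constructible. If it did not lie in a hypersurface, it would contain $b/\varepsilon$ for some positive $b$ and all small $\varepsilon$. The infinite solution sets would be unbounded, contradicting the first assertion. ∎

Call $\alpha$ *bad* if there is an orthonormal basis $y^1,\dots,y^n$ such that $y^g$ satisfies (6) for the gene $g$, and $y^g\ne\pm u_g$ for at least one $g$.

A competing model with the same interactions up to order three has the same $M$, $T$ and $q_g$. By Lemma S1, its basis $\tilde u_g$ satisfies (6). If $\alpha$ is not bad, then $\tilde u_g=\pm u_g$ for all $g$, so the competitor has the same $W$ and $\beta$. It therefore suffices to show that the bad set lies in a hypersurface.

Suppose it does not. Being constructible, it contains the set where some nonzero polynomial does not vanish. For a permutation $\rho$ and $h\ne k$, put $\theta^\rho_{hk}=\langle q_{\rho(h)}-q_h,u_k\rangle$. Choose a positive $b$ at which the top-degree part of that polynomial is nonzero, and such that for all $\rho$ and $h\ne k$,

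$$
\frac{\theta^\rho_{hk}}{b_h}+\frac{\theta^\rho_{kh}}{b_k}=0\quad\Longrightarrow\quad\theta^\rho_{hk}=\theta^\rho_{kh}=0. \tag{15}
$$

These requirements exclude only finitely many hypersurfaces. Now $b/\varepsilon$ is bad for all small $\varepsilon$. By Lemma S3, we can choose a sequence $\varepsilon\to0$ along which the witnessing bases and their multipliers $\mu$ converge.

*The limit is the true basis, up to signs and order.* By (14), each limit vector is a nonzero multiple of $\sum_{k\in A}u_k/b_k$ for a nonempty $A\subseteq G$. Since $b$ is positive, two such vectors are orthogonal only if their sets $A$ are disjoint. There are $n$ vectors, so all the sets are singletons. Condition (6) is invariant under $y\mapsto-y$. After changing signs, there is thus a permutation $\rho$ with $y^{\rho(h)}\to u_h$, and the corresponding multiplier tends to $b_h$.

*The order is correct.* For $y=y^{\rho(h)}$ and $k\ne h$, equation (14) reads

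$$
y_k(\mu-b_ky_k)=\varepsilon R_k^{\rho(h)}(y). \tag{16}
$$

By (13), $y_k=\varepsilon(\theta^\rho_{hk}/b_h+o(1))$. Therefore

$$
0=\langle y^{\rho(h)},y^{\rho(k)}\rangle=\varepsilon\Big(\frac{\theta^\rho_{hk}}{b_h}+\frac{\theta^\rho_{kh}}{b_k}+o(1)\Big).
$$

By (15), all $\theta^\rho_{hk}$ vanish. So $q_{\rho(h)}-q_h\in\mathbb Cu_h$ for every $h$, and $\rho$ is the identity by Lemma S2.

*The limit is attained.* Let $y=y^h$. Since $R_k^h(u_h)=0$ for $k\ne h$, equation (16) gives $y_k=O(\varepsilon\|y-u_h\|)$. The same bound holds for $y_h-1$, because $(y_h-1)(y_h+1)=-\sum_{k\ne h}y_k^2$. Thus $\|y-u_h\|=O(\varepsilon\|y-u_h\|)$. For small $\varepsilon$ this forces $y^h=u_h$ for every $h$, contradicting the choice of the bases. ∎

## S4 Proof of Theorem 2

Take a second model with the same interactions up to order five. It is regular and has the same $P$ and $q_g$. Let $J$ consist of two copies of $G$, one for each model, and change the sign of the functions $F$ of the second model. Then all derivatives of

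$$
\sum_{i\in J}\Psi_i=\sum_{i\in J}\ell_iF_i(v_i/\ell_i) \tag{17}
$$

of order at most five vanish at $P$. We put $c_i=F_i''(0)\ne0$, with this sign convention.

Vectors will be multiplied coordinatewise. For a subspace $C$, let $C^j$ be the span of all products of $j$ of its elements, and let $C^0$ be the space of constant vectors.

**Step 1: order two divides the terms into blocks.** Equip $\mathbb R^J$ with the nondegenerate form $\sum_ic_ix_ix_i'$, and let

$$
C=\{(v_i(\xi))_{i\in J}:\xi\in\mathbb R^{n+1}\}.
$$

This space has dimension $n$. The second derivative of (17) vanishes, so $C\subseteq C^\perp$, and hence $C=C^\perp$. It follows that

$$
(C^2)^\perp=\{x:xC\subseteq C\}.
$$

The right side is a subalgebra of $\mathbb R^J$ containing the constants. Such an algebra consists of all vectors that are constant on the blocks of some partition of $J$.

Multiplication by the indicators of the blocks gives $C=\bigoplus_BC_B$ with $C_B\subseteq\mathbb R^B$. Each $C_B$ is its own orthogonal complement in $\mathbb R^B$. Write $m=\dim C_B$, so that $|B|=2m$. The complement of $C_B^2$ in $\mathbb R^B$ consists of the constant vectors. Consequently,

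$$
\dim C_B^2=2m-1,\qquad\text{and}\qquad \dim C_B^3=2m\ \text{ if } m\ge2. \tag{18}
$$

For the second equality, let $x\ne0$ be orthogonal to $C_B^3$. Then $xC_B$ consists of constant vectors. No coordinate vanishes identically on $C_B$, so one of these constant vectors is nonzero. Thus $x$ has no zero entry, and $m=\dim xC_B=1$.

Let $V_B=\operatorname{span}\{v_i:i\in B\}$. It has dimension $m$, and the sum of the spaces $V_B$ is direct. The forms $v_i$ of one model are independent, so $B$ contains exactly $m$ genes from each model.

**Step 2: order three separates the blocks.** Fix a block $B$. Choose $\xi,\eta$ whose vectors in $C$ are supported on $B$, and choose $\zeta$ annihilated by $V_B$. By (10), the third derivative of (17) in these directions is

$$
-\sum_{i\in B}c_iv_i(\xi)v_i(\eta)\ell_i(\zeta)=0.
$$

So $(\ell_i(\zeta))_{i\in B}$ is orthogonal to $C_B^2$, and is constant. Since this holds for every such $\zeta$, the differences of the forms $\ell_i$ with $i\in B$ lie in $V_B$. Let $\ell_B$ be one of these forms. Then

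$$
\ell_i,\ q_i\in\ell_B+V_B\qquad(i\in B). \tag{19}
$$

Let $\mathbf v_B$ be a basis of $V_B$. By (19) and homogeneity,

$$
\Psi_B:=\sum_{i\in B}\Psi_i=\ell_B\,\Phi_B(\mathbf v_B/\ell_B)
$$

for a smooth function $\Phi_B$ with no constant or linear term.

Suppose that some $\Phi_B$ has a nonzero Taylor term of degree at most five, and let $j$ be the least such degree over all blocks. The part of (17) of degree $j$ at $P$ is then $\sum_B\Phi_{B,j}(\mathbf v_B)$, where $\Phi_{B,j}$ is the part of $\Phi_B$ of degree $j$. The summands involve disjoint sets of independent variables and cannot cancel. This is a contradiction. Hence the derivatives of *each* $\Psi_B$ of order at most five vanish at $P$.

**Step 3: order five excludes blocks with $m\ge2$.** Suppose that $B$ is such a block. Let

$$
\mathcal A=\big(\mathbb R[t]/(t^4)\big)^B,\qquad \dim\mathcal A=8m.
$$

We represent elements of $\mathcal A$ by tuples of polynomials of degree at most three. Equip $\mathcal A$ with the bilinear form

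$$
[\varphi,\psi]=\sum_{i\in B}\big(\text{coefficient of }t^3\text{ in }F_i''(t)\varphi_i(t)\psi_i(t)\big).
$$

It is nondegenerate because every $F_i''(0)$ is nonzero.

Let $L=\{(\hat\xi_i)_{i\in B}:\xi\in\mathbb R^{n+1}\}\subseteq\mathcal A$. By (10), the vanishing of $D^5\Psi_B$ says that $L^2$ is orthogonal to $L^3$.

Modulo $t$, the space $L$ reduces to $C_B$. By (9), it contains the tuple $(t,\dots,t)$, so $t^kL^{j-k}\subseteq L^j$. Filtering by powers of $t$ gives

$$
\dim L^j\ge\sum_{k=0}^j\dim C_B^{\,j-k}\qquad(j\le3).
$$

By (18), $\dim L^2\ge(2m-1)+m+1=3m$ and $\dim L^3\ge2m+3m=5m$. These bounds add up to $\dim\mathcal A$. Therefore

$$
L^3=(L^2)^\perp. \tag{20}
$$

By (19), the forms $q_i$ with $i\in B$ lie in a space of dimension $m+1$. Since $q_1,\dots,q_n$ are independent, at most $m+1$ different genes occur in $B$. As $2m>m+1$, both copies of some gene $g$ belong to $B$. By (9), the two corresponding coordinates of any element of $L$ agree at $t=-1$. The same holds for every element of $L^3$, since a product of three linear polynomials needs no reduction modulo $t^4$.

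Define $e\in\mathcal A$ as follows. At the first model's copy of $g$, it is the cubic Taylor polynomial of $1/F_g''(t)=r_g(1+t)/\tau_g$. At all other coordinates, it is zero.

For $\varphi\in L^2$, the number $[e,\varphi]$ is the coefficient of $t^3$ in the polynomial $\varphi_g$, whose degree is at most two. So $[e,\varphi]=0$, and $e\in L^3$ by (20). Its coordinate at the second copy of $g$ is zero. Its coordinate at the first copy must therefore vanish at $t=-1$:

$$
0=r_g(1)-r_g'(1)+\tfrac12r_g''(1)-\tfrac16r_g'''(1)=-\tfrac16\kappa_g.
$$

This contradicts the hypothesis.

**Step 4: conclusion.** Every block now consists of a gene $g$ of the first model and a gene $\rho(g)$ of the second, with $\tilde v_{\rho(g)}$ proportional to $v_g$. By (19), $q_{\rho(g)}-q_g\in\mathbb Rv_g$. Lemma S2 shows that $\rho$ is the identity. Thus $\tilde v_g$ is proportional to $v_g$ for all $g$, and (2) gives $\tilde W=W$ and $\tilde\beta=\beta$. ∎

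## S5 Proof of Theorem 3

We move the baseline to nearby points at which Theorem 2 applies. Near $0$, the map $a\mapsto z$ is an analytic diffeomorphism.

No $\sigma_g''$ vanishes identically, because affine curves are exceptional. The third derivative of $\sigma_g''/\sigma_g'$ with respect to $\sigma_g'$ does not vanish on any interval either. Otherwise (5) would hold on that interval, and then everywhere by analyticity.

Next, $p_g(a)$ does not vanish identically. By (8), $p=(I-SW^T)^{-1}S\beta$ is a rational function of the slopes $s_h=\sigma_h'(z_h)$. The expansion of $p_g$ at $s=0$ is a sum over walks from $g$ to genes with nonzero contribution, each weighted by the product of the slopes along it. Consider a shortest such walk. Any walk with the same monomial is also shortest and has the same vertices. Their order is fixed by their distances from $g$, so it is the same walk. This monomial cannot cancel, and $p_g$ is a nonzero rational function. The slope vectors attained near $a=0$ form a set with nonempty interior, which proves the assertion.

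By analyticity, all these quantities are nonzero on a dense set of doses $a^\circ$ near $0$. Recenter the model at such a dose, with inputs $z^\circ$ and slopes $s_g$, by using the curves

$$
z\mapsto\frac{\sigma_g(z_g^\circ+z)-\sigma_g(z_g^\circ)}{s_g}.
$$

The recentered model has weights $WS$ and contributions $S\beta$. It is regular and has all $\kappa_g\ne0$. Recenter the competitor in the same way. Theorem 2 gives

$$
WS=\tilde W\tilde S,\qquad S\beta=\tilde S\tilde\beta.
$$

By continuity, these equations hold for all $a$ near $0$. At $a=0$ they give $W=\tilde W$ and $\beta=\tilde\beta$.

Every gene has an outgoing edge or a nonzero contribution, so the same equations give $S=\tilde S$ near $0$. Since $dz=(I-WS)^{-1}da$, we get $z=\tilde z$. Hence $\sigma_g'=\tilde\sigma_g'$ near $0$, and the curves and activities agree. ∎

## S6 Proof of Theorem 4

We need two lemmas. Each holds for fixed $W$ and $\beta$, and almost all values of the second, third and fourth derivatives.

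**LEMMA S4.** *Every solution $y$ of (6) and (7) for a gene $g$ equals $\pm u_h$ for some $h$, and then $E_h=\operatorname{span}(q_g,v_h)$.*

*Proof.* Fix nonzero second derivatives. By Lemma S3, for almost all third derivatives, (6) has finitely many solutions. They do not depend on the fourth derivatives. By (10), the left side of (7) is

$$
\sum_k\frac{F_k''''(0)}{c_k^2}\,y_k^3\,u_k+(\text{terms not involving fourth derivatives}).
$$

If $y$ has at least two nonzero coordinates, this affine function of the fourth derivatives has rank at least two. It then lies in the line $\mathbb Cy$ only for a null set of their values. We discard these finitely many null sets. The exceptional set of all derivatives is semialgebraic, and is null by Fubini's theorem.

Every remaining solution is $\pm u_h$ for some $h$. By (6) and (13), $q_g-q_h$ is then a multiple of $v_h$, which gives the formula for $E_h$. ∎

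For $A\subseteq G$ put $\Psi_A=\sum_{g\in A}\Psi_g$. Let $\mathcal L_A$ be the span of the quadratic forms $D^4\Psi_A(\xi,\eta,\cdot,\cdot)$ over $\xi,\eta\in\mathbb R^{n+1}$. For each gene $g$, define

$$
N_g=\{\text{linear forms }w:\ q_gw\in\mathcal L_A\}.
$$

**LEMMA S5.** *For every nonempty $A$, there is $g\in A$ with $v_g\in N_g$ and $\dim N_g\le6$.*

*Proof.* We first show that

$$
\mathcal L_A=\sum_{g\in A}\operatorname{span}(q_g^2,\ q_gv_g,\ v_g^2). \tag{21}
$$

The inclusion $\subseteq$ follows from (3). For the converse, regard $D^4\Psi_A$ as a symmetric bilinear form $\Lambda$ on $\operatorname{Sym}^2\mathbb R^{n+1}$. Its kernel is the annihilator of $\mathcal L_A$. For $Q\in\operatorname{Sym}^2\mathbb R^{n+1}$, let $Q_g(t)$ be the pairing of $Q$ with $(v_g-t\ell_g)^2$. By (10),

$$
\Lambda(Q,R)=\sum_{g\in A}\frac{d^2}{dt^2}\big[F_g''Q_gR_g\big]_{t=0}.
$$

This form depends linearly on the parameters $F_g''(0),F_g'''(0),F_g''''(0)$. For almost all of them, it has maximal rank within this linear family.

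At such a parameter value, every $Q\in\ker\Lambda$ satisfies $\Lambda_1(Q,Q)=0$ for every member $\Lambda_1$ of the family. Otherwise, restrict $\Lambda+\varepsilon\Lambda_1$ to the span of $Q$ and a complement of $\ker\Lambda$. Its determinant there has a nonzero term of order $\varepsilon$, contradicting maximality of the rank.

It follows that $Q_g^2\equiv0\pmod{t^3}$. Hence $Q_g=\omega_gt^2$ for a constant $\omega_g$. Now

$$
0=\Lambda(Q,R)=2\sum_{g\in A}\omega_gc_gR_g(0)\qquad\text{for all }R.
$$

The squares $v_g^2$ are independent, so all $\omega_g$ vanish. Thus $Q$ annihilates the right side of (21), which proves that equation.

In particular, $v_g\in N_g$ for all $g\in A$, and $\dim\mathcal L_A\le3|A|$. Fix a monomial order. The elements of $N_g$ have $\dim N_g$ different leading variables $p_h$, and each gives a leading monomial $p_gp_h$ of an element of $\mathcal L_A$. A given monomial arises from at most two genes $g$. Therefore

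$$
\sum_{g\in A}\dim N_g\le2\dim\mathcal L_A\le6|A|. \qquad∎
$$

**The algorithm.** Compute the derivatives of $\Psi$ up to order four. Let $A$ be the set of genes whose planes have not yet been found. The algorithm stores the derivatives of $\Psi_A$ and does not need the labels in $A$. Starting with $\Psi_A=\Psi$, it repeats the following steps until it has $n$ planes.

1. Compute $\mathcal L_A$ and all spaces $N_g$ by linear algebra.
2. For each $g$ with $\dim N_g\le6$, find all $y$ that satisfy (6) and (7) for the original $\Psi$ and for which $D^2\Psi(y,\cdot)$ lies in the complex span of $N_g$.
3. Each solution gives a plane $E_h$ by Lemma S4. For each new plane, compute the derivatives of $\Psi_h$ by (12), and subtract them from those of $\Psi_A$.

In step 2 there are at most six unknowns. The proportionality conditions are $2\times2$ minors of degree at most four. Gaussian elimination on their coefficients reduces them to a bounded number of equations, and the solution set is finite.

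By Lemmas S1 and S5, every round finds a new plane. So there are at most $n$ rounds, each of polynomial cost.

Finally, find a perfect matching between genes and planes in which the plane assigned to $g$ contains $q_g$. The true assignment is such a matching. If $q_g\in E_h$, then $q_g-q_h$ vanishes at $P$ and is a multiple of $v_h$. The matching is therefore unique by Lemma S2. Each $v_g$ is now known up to a scalar, and (2) gives $W$ and $\beta$. ∎

## S7 Proof of Theorem 5

Compute $M=H^{-1}$ and $\dot M=-M\dot HM$. Since the Hessian of the Legendre transform is the inverse Hessian of $Y$, we have $\dot M=T(Hd,\cdot,\cdot)$.

Let $e_g$ be the $g$th unit vector, let $w_g=(I-W)e_g$, and put $\nu=(I-W)^{-1}d$. Fact 1 and (11) give

$$
d=\sum_g\nu_gw_g,\qquad M=\sum_g\chi_gw_gw_g^T,\qquad
\dot M=\sum_g\Big[\gamma_gw_gw_g^T-\frac{\nu_g}{\tau_g}\big(w_ge_g^T+e_gw_g^T\big)\Big]. \tag{22}
$$

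Here $\chi_g=1/(\tau_g\sigma_g''(0))$. Only the coefficients $\gamma_g$ depend on the third derivatives. Each $\gamma_g$ is affine in $\sigma_g'''(0)$, with slope $-\nu_g/(\tau_g\sigma_g''(0)^2)\ne0$.

The algorithm maintains a set $A$ of genes that is closed under taking children, starting with $A=G$. It also maintains the three sums in (22) restricted to $g\in A$, for which we keep the same symbols. For each $g\in A$ it tests whether

$$
\dot Me_g+\frac{d_g}{\tau_g}e_g\in\mathbb R\,Me_g. \tag{23}
$$

Suppose that $g$ has no parent in $A$. Then $(w_h)_g=0$ for all other $h\in A$. Hence $d_g=\nu_g$ and $Me_g=\chi_gw_g$, and the left side of (23) equals $(\gamma_g-\nu_g/\tau_g)w_g$. The test succeeds.

Suppose that $g$ has a parent in $A$. The left side of (23) is $\sum_{h\in A}\gamma_h(w_h)_gw_h$ plus a vector that does not depend on the third derivatives. At least two of the numbers $(w_h)_g$ are nonzero, and the $w_h$ are independent. The test therefore fails unless the third derivatives lie in a proper affine subspace. We exclude these subspaces for the finitely many pairs $(A,g)$.

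The test thus detects exactly the genes with no parent in $A$, and such a gene exists by acyclicity. For it, we read off

$$
\chi_g=M_{gg},\qquad w_g=Me_g/M_{gg},\qquad \nu_g=d_g,\qquad \gamma_g=\dot M_{gg}+2d_g/\tau_g.
$$

We subtract its terms from (22) and remove it from $A$. Each round costs $O(n^2)$ operations. After $n$ rounds all columns of $I-W$ are known, and $\beta=(I-W^T)\tau$. ∎
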